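\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btau}{\pmb{\tau}}
\newcommand{\Loss}{\mathfrak{L}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\sbar}{\overline{\sigma}^2}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\title{\bf Auditing Many Treatment Effect Estimates:\\ A Poisson Limit for Gaussian Experiments with $M$ Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much experimentation is needed to measure the error in a given vector of $J$ campaign effect estimates when no model for their bias is trusted. We work with new Gaussian data of known variance, one randomized campaign per unit, and diagonally weighted squared error loss in which the variance-scaled weights are comparable. Our two main results hold as $J\to\infty$: (1) an $M$-round design produces a count that is asymptotically Poisson with mean $n\Loss/(\sbar C_M)$, where $n$ is the budget, $\Loss$ the loss and $\sbar$ the weighted noise variance, and (2) when this mean is bounded, no $M$-round design is more informative in the minimax sense. The factor $C_M$ is $(\log J)^2$ for one round, $2\log J\log\log J$ for two, and $2\log J$ times the $M$-fold iterated logarithm for any fixed $M\ge2$. With unrestricted rounds it is $\sqrt{2/(\pi e)}\,\log J$. Nonrandom allocations with equal weights require a factor of order $\sqrt J$. The results give exact limiting minimax errors for testing and estimating the loss. For the least favorable features, knowing that the error follows a $p$-dimensional linear model only replaces $J$ by $p$.
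\end{abstract}

\section{Introduction}

Advertising platforms report effect estimates for thousands of campaigns but can afford little randomization. \citet{liu} correct observational estimates with a linear model for their bias, fitted to experiments that are chosen adaptively over $M$ rounds. An empirical unbiased risk estimate (eURE) determines both how much to correct and which campaigns to randomize. The eURE relies on the bias model, so a campaign that violates the model can be badly misestimated while the reported risk stays small. Those authors leave robustness to misspecification as a question for future work.

We study \textbf{how to measure the loss of an estimate without a bias model} and \textbf{how far any adaptive design can improve that measurement}. We call an experiment run for this purpose an audit. The difficulty is that a given loss may come from small errors in all campaigns, a large error in one, or anything between. For the first question, we construct designs that turn the loss into a Poisson count, however the error is distributed. For the second, we construct error distributions under which the data from any design can be simulated from such a count.

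Held-out experiments are an established way to compare treatment effect estimators \citep{trip}. Under a fixed allocation, their resolution is limited by the classical $\sqrt J$ barrier \citep{li,baraud}. Randomizing the precision across coordinates is the idea behind Levin's work investment strategy \citep[see][]{bry} and precision sampling \citep{ako}. The latter estimates a sum of $J$ terms from adversarially perturbed readings with a necessary overhead of order $\log J$, and our finite-round designs build on it. \citet{jhr} find a biased coin of unknown rarity and bias at a cost that is optimal up to logarithmic factors, and \citet{imbens} design adaptive tests of whether any arm has an effect. Iterated logarithms are known to arise from limited adaptivity in sparse recovery and best-arm selection \citep{haupt,agarwal}.

The closest recent work estimates the norm of a $J$-dimensional vector from measurements in arbitrary unit directions. \citet{maiti} give an adaptive method with cost of order $J$. The preprint \citetext{arXiv:2612.11476} obtains the sharp orders for deterministic, randomized and adaptive designs, and shows that two batches attain the adaptive order. In the protocol of \citet{liu}, each unit measures only one coordinate. We show that this changes the answer: a logarithmic factor is unavoidable, and no fixed number of rounds attains the adaptive order.

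The paper makes three contributions. First, it identifies the limiting decision problem for the loss as that of one Poisson observation. Second, it finds the exact leading constant for every fixed number of rounds and for unrestricted rounds. Third, it determines how much a correct linear bias model helps in the worst case. Section~2 gives the model and the fixed-allocation benchmark. Section~3 presents the designs and lower bounds, Section~4 applies them to fused estimators, and Section~5 discusses limitations. All proofs are in the Appendix.

\section{Background}

\subsection{Notation and setup}

Let $\btau^*=(\tau^{1*},\ldots,\tau^{J*})\in\mathbb{R}^J$ be the campaign effects. Let $\widehat\btau$ be an estimate computed before the audit, such as the observational estimate or the shrinkage estimate of \citet{liu}. We treat it as fixed. For weights $d_j>0$, its loss is
\[
\Loss=\sum_{j=1}^J d_j(\widehat\tau^j-\tau^{j*})^2 .
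\]
We assume that randomizing campaign $j$ on $t$ new units yields an estimate distributed as $N(\tau^{j*},\sigma_j^2/t)$, with $\sigma_j>0$ known. Formally, put $\mu_j=(\tau^{j*}-\widehat\tau^j)/\sigma_j$ and let $B_1,\ldots,B_J$ be independent Brownian motions with drifts $\mu_j$ and unit variance. Assigning $t\ge 0$ units to campaign $j$ reveals the next segment of $B_j$ of length $t$. Sample sizes are real numbers, so our lower bounds also cover integer sample sizes.

An \emph{$M$-round design} chooses $J$ sample sizes in each of $M$ rounds. It may use earlier rounds and external randomization, and its total sample size may never exceed $n$. We write $M=\infty$ when the design may use any finite number of rounds. Define
\[
\sbar=\sum_j d_j\sigma_j^2,\qquad \pi_j=d_j\sigma_j^2/\sbar,\qquad\text{so that}\quad \Loss=\sbar\sum_j\pi_j\mu_j^2 .
\]
Limits are taken as $J\to\infty$ with $M$ fixed, while $n$, $d_j$ and $\sigma_j$ may vary with $J$. The lower bounds of Section~3 assume
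\begin{equation}\tag{A}
\max_j\pi_j=J^{-1+o(1)} .
\end{equation}
This holds if the products $d_j\sigma_j^2$ are within a constant factor of one another.

Let $\varphi$ be the standard normal density and $\kappa=2\varphi(1)=\sqrt{2/(\pi e)}$. Let $\ell_1=\log J$ and $\ell_{m+1}=\log\ell_m$. Define the \emph{normalized loss} $\Lambda$ by
\[
\Lambda=\frac{n\Loss}{\sbar C_M},\qquad
C_M=C_M(J)=\begin{cases}\ell_1^2,&M=1,\\ 2\ell_1\ell_M,&2\le M<\infty,\\ \kappa\ell_1,&M=\infty.\end{cases}
\]
Multiplying all sample sizes by $c$ and dividing all drifts by $\sqrt c$ leaves the experiment and $\Lambda$ unchanged. In units where $n=C_M$, we have $\Lambda=\sum_j\pi_j\mu_j^2$.

\subsection{Estimation of the loss under fixed allocations}

Suppose that $d_j=1/J$, $\sigma_j=\sigma$, each campaign receives $n/J$ units, and observational sampling error is negligible. With $p$ linearly independent bias features and zero true bias, the eURE of the uncorrected observational estimate is distributed as $(\sigma^2/n)(\chi^2_p-p)$. Dropping the bias model means taking $p=J$, which gives noise of order $\sigma^2\sqrt J/n$. The following classical bound \citep[cf.][]{li,baraud} shows that other nonrandom allocations do not help.

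\begin{prop}\label{prop:fixed}
Suppose that $\pi_j=1/J$ and the sample sizes are nonrandom. For every test of $\Loss=0$ against $\Loss\ge\varepsilon$, the worst-case error probabilities sum to at least
\[
1-\tfrac12\left[\exp\{8(n\varepsilon/\sbar)^2/J\}-1\right]^{1/2}.
\]
\end{prop}

\section{Proposed designs and lower bounds}

\subsection{Poisson audits}

Our designs start a Poisson number of small trials on each campaign and count those that survive. Different trials use different units. Fix $0<\eta\le1/8$ and put $u_j=J^\eta/\pi_j$.

For $2\le M<\infty$, set $s_m^2=2(1+4\eta)\ell_{M+1-m}$. For $M=1$, let $s_1^2=2(1+4\eta)\{\log(u/\eta)+\sqrt{\ell_1}\}$, where $u$ is the mark of the trial in Algorithm~\ref{alg:finite}.

\begin{algorithm}[h]
\caption{Poisson audit with $M<\infty$ rounds}\label{alg:finite}
\begin{algorithmic}
\State For each campaign $j$, draw marks from a Poisson process of rate $\pi_j$ on $[\eta,u_j]$, and start one trial per mark.
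\For{$m=1$ to $M$}
\State Give each surviving trial $s_m^2/u$ new units, where $u$ is its mark.
\State Estimate $\mu_j$ from these units alone. Keep the trial if the squared estimate exceeds $u$.
\EndFor
\State \Return the number $N$ of surviving trials.
\end{algorithmic}
\end{algorithm}

A trial tends to survive when $u<\mu_j^2$, and campaign $j$ has about $\pi_j\mu_j^2$ such marks in expectation. Each round removes just enough of the other trials to make the next round cheap.

For $M=\infty$, we use the reverse martingale method of \citet{lat}. Start $\Poi(2J^\eta)$ trials on campaign $j$, and put $\theta=1/u_j$. For a trial with observed path $B$, define
\[
G_t=1-v^{-1/2}\exp\left\{-\frac{B(t)^2}{2t}\left(\frac1v-1\right)\right\},\qquad v=1-\frac\theta t,\quad t>\theta .
\]
Examine the trial at times $t_k=\theta\{1+(1+\eta)^k\}$, $k=0,\ldots,K_j$, where $K_j$ is the first index with $t_k-\theta\ge1/\eta$. Writing $G^+=\max(G,0)$, keep it at time $t_0$ with probability $G_{t_0}^+$, and at time $t_{k+1}$ with probability
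\begin{equation}\label{eq:keep}
G_{t_{k+1}}^+\big/\,\E\{G_{t_k}^+\mid B(t_{k+1})\},
\end{equation}
where $0/0=0$. The denominator is a Brownian bridge expectation and does not depend on $\mu_j$. Again let $N$ count the survivors.

\begin{lemma}\label{lem:upper}
Fix $\eta$ and $M$, run the audit without a budget cap, and put $\lambda=\sum_j\pi_j\mu_j^2$. Then $N$ is exactly Poisson. For large $J$, and all drifts and weights,
\[
(1-3\eta)\min(\lambda,J^{\eta/2})-\eta\le \E N\le(1+3\eta)\lambda+\eta .
\]
Uniformly over bounded $\lambda$, the total sample size is at most $(1+8\eta)C_M$ with probability tending to one.
\end{lemma}

Imposing the cap and letting $\eta$ decrease gives our first main result.

\begin{thm}\label{thm:upper}
For each $M\in\{1,2,\ldots,\infty\}$ and arbitrary positive weights, there are $M$-round designs with budget $n$ and statistics $N\in\{0,1,\ldots,\infty\}$ such that, for every integer $k\ge0$,
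\[
\sup_{\btau^*\in\mathbb{R}^J}\big|P(N\le k)-P\{\Poi(\Lambda)\le k\}\big|\to0 .
\]
\end{thm}

\subsection{Optimality among adaptive designs}

Work in units where $n=C_M$. We use a prior that spreads the loss over many error sizes. Let $\nu$ be the symmetric measure on $\mathbb{R}$ under which $u=\mu^2$ is supported on $[J^\eta,J^{1-\eta}]$, with density
\[
\frac{1}{Hu^2},\quad H=(1-2\eta)\ell_1\quad(M\ge2);\qquad
\frac{2\log u}{Hu^2},\quad H=(1-2\eta)\ell_1^2\quad(M=1).
\]
Then $\int\mu^2d\nu=1$, and the total mass $a$ of $\nu$ is at most $J^{-\eta}$ for large $J$. Draw the $\mu_j$ independently, with mass $1-\lambda a$ at zero and measure $\lambda\nu$ elsewhere. Let $P_\lambda$ be the resulting law of the data. If $T_j$ is the final sample size of campaign $j$, then for every design
\begin{equation}\label{eq:lik}
\frac{dP_\lambda}{dP_0}=\prod_{j=1}^J(1+\lambda\xi_j),\qquad \xi_j=\xi\{B_j(T_j),T_j\},
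\end{equation}
where $\xi(b,t)=\int\{L_\mu(b,t)-1\}\,\nu(d\mu)$ and $L_\mu(b,t)=\exp(\mu b-\mu^2t/2)$.

Put $\delta=1/\ell_1$, $h(\xi)=\min(|\xi|,\xi^2/\delta)$ and $r=(1-\eta)^{-4}(1-2\eta)^{-1}$. The first lemma limits how fast one campaign can produce evidence, as measured by $h$. The second extends the limit to all campaigns together.

\begin{lemma}\label{lem:pot}
Fix $\eta$ and $M$. For large $J$ there are functions $U_m(b,t)\ge h\{\xi(b,t)\}$, with $U_0(0,0)=0$, such that a driftless Brownian motion $B$ satisfies
\[
\E[U_{m+1}\{B(t'),t'\}\mid B(t)=b]\le U_m(b,t)+r(t'-t)/C_M
\]
for $0\le m<M$ and $t'\ge t$. For $m=0$, only the state $(b,t)=(0,0)$ is considered.
\end{lemma}

\begin{lemma}\label{lem:prod}
Fix $\eta$, $M$ and $s>0$. Uniformly over $M$-round designs and bounded $\beta\ge-s$,
\[
\E_0\prod_{j=1}^J\{1+\beta\xi_j+s\,h(\xi_j)\}\le e^{sr}+o(1).
\]
\end{lemma}

Lemma~\ref{lem:prod} forces the likelihood \eqref{eq:lik} to be close to an exponential times a power series in $\lambda$ with nonnegative coefficients. This is the likelihood of data generated from a Poisson count.

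\begin{thm}\label{thm:lower}
Assume (A) and fix $M\in\{1,2,\ldots,\infty\}$. There are priors $\Pi_\lambda$ on $\btau^*$, with $\Pi_0$ the point mass at $\widehat\btau$, for which the following hold uniformly over bounded $\lambda\ge0$.
\begin{itemize}
\item[(i)] Under $\Pi_\lambda$, $\Lambda\to\lambda$ in probability.
\item[(ii)] For every sequence of $M$-round designs with budget $n$, there are probability measures $Q_0,Q_1,\ldots$, not depending on $\lambda$, such that the law $P_\lambda$ of the data under $\Pi_\lambda$ satisfies
\[
\Big\|P_\lambda-\sum_{k=0}^\infty e^{-\lambda}\frac{\lambda^k}{k!}Q_k\Big\|_{\mathrm{TV}}\to0 .
\]
\end{itemize}
\end{thm}

Non-Gaussian infinitely divisible limits are known for sparse mixtures under fixed allocations \citep{ingster}. Theorem~\ref{thm:lower} bounds all designs by a single Poisson experiment. This includes Thompson sampling and any other rule that uses the outcomes of one campaign to allocate units to another.

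\section{Application}

The two theorems reduce decisions about the loss to Poisson calculations.

\begin{cor}\label{cor:dec}
Assume (A), and consider $M$-round designs with budget $n$. Fix $\lambda>0$ and $0<\alpha<1$, and put $\varepsilon=\lambda\sbar C_M/n$.
\begin{itemize}
\item[(i)] Fix $0\le q<1$. Among designs and level-$\alpha$ tests of $\Loss\le q\varepsilon$ against $\Loss\ge\varepsilon$, the minimax type II error converges to that of the most powerful level-$\alpha$ test of $\Poi(q\lambda)$ against $\Poi(\lambda)$. For $q=0$, the limit is $(1-\alpha)e^{-\lambda}$.
\item[(ii)] For any continuous penalty on $[0,\lambda]^2$, the minimax risk for estimating $\Lambda$ over $\{\Loss\le\varepsilon\}$ converges to the minimax risk for estimating a Poisson mean in $[0,\lambda]$. Randomized estimators are allowed.
\item[(iii)] Let $\mathcal C$ be a confidence set with coverage at least $1-\alpha$ on all of $\mathbb{R}^J$. At every $\btau^*$, the probability that its squared diameter in the weighted norm is below $\varepsilon$ is at most $\alpha(1+e^\lambda)+o(1)$.
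\end{itemize}
\end{cor}

In particular, for fixed $0<\beta<1-\alpha$, the least budget that detects a loss of $\varepsilon$ at level $\alpha$ with power $1-\beta$ is
\[
\{1+o(1)\}\,\frac{\sbar C_M}{\varepsilon}\log\frac{1-\alpha}{\beta}.
\]
Part (iii) does not involve a preliminary estimate. It applies to a confidence set with any center, when $n$ counts all the experimental data.

Now consider the fully de-biased estimator of \citet{liu} in the setting of Section~2.2, fitted with $n_0$ units. Its risk is $p\sigma^2/n_0$ if the bias model is correct. Suppose we wish to distinguish a loss below twice this value from one above four times this value, with fixed small error probabilities and without assuming the model. By part (i), a held-out audit needs $n\asymp n_0C_M/p$ units. The audit is therefore a vanishing fraction of the original experiment exactly when $p/C_M(J)\to\infty$. With a nonrandom allocation, Proposition~\ref{prop:fixed} requires $p/\sqrt J\to\infty$.

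Finally, suppose that the bias model holds exactly and observational sampling error is absent. The error of the shrinkage estimator then lies in the span of the features.

\begin{cor}\label{cor:model}
Suppose that $\widehat\btau-\btau^*$ lies in a known subspace of dimension $p\to\infty$. Then Theorem~\ref{thm:upper} holds over this subspace with $C_M(p)$ in place of $C_M(J)$. If $d_j$ and $\sigma_j$ are constant and the subspace is spanned by the indicators of $p$ equal groups that partition the campaigns, then Theorem~\ref{thm:lower} also holds with $C_M(p)$, for priors supported on that subspace.
\end{cor}

\section{Discussion}

We have determined, to first order, how well an adaptive experiment can measure the loss of many effect estimates. Most of the gain over a fixed allocation comes from randomizing the sample sizes, which reduces $\sqrt J$ to $(\log J)^2$. Each further round saves an unbounded but smaller factor, and under (A) no design removes the last $\log J$.

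The results have limitations. They concern Gaussian data with known variances and diagonal weights, and they measure cost in randomized units, with no setup cost per campaign. Apart from Corollary~\ref{cor:dec}(iii), the lower bounds concern inference from the audit data alone. The sharp statements cover bounded $\Lambda$, which corresponds to a fixed relative accuracy. Convergence is also slow. For the $2{,}583$ campaigns of \citet{liu}, $\ell_2$ is only about $2$, so the constants should not be read as sample size recommendations for that data set.

\appendix
\section{Proofs of Lemmas and Theorems}

Throughout, $Z$ is standard normal, and we use $P(|Z|>z)\le e^{-z^2/2}$. Implied constants may depend on $\eta$ and $M$.

\subsection*{Proof of Proposition \ref{prop:fixed}}

At least $J/2$ campaigns have sample size $t_j\le2n/J$. Give them independent, equally likely drifts $\pm(2\varepsilon/\sbar)^{1/2}$, and give the others drift zero. Then $\Loss\ge\varepsilon$. Under the null, the likelihood ratio has second moment $\prod_j\cosh(t_j\mu_j^2)\le\exp\{8(n\varepsilon/\sbar)^2/J\}$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. \hfill$\square$

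\subsection*{Proof of Lemma \ref{lem:upper}}

Trials evolve independently, so $N$ is Poisson and the total cost is compound Poisson. The variance of the cost is at most its mean times the largest possible cost of one trial. It therefore suffices to bound the mean cost and to show that each trial costs $o(C_M)$. Since $\log$ and $\log^2$ are concave on $[e,\infty)$,
\begin{equation}\label{eq:jensen}
\sum_j\pi_j\log^i(u_j/\eta)\le\log^i(J^{1+\eta}/\eta),\qquad i=1,2 .
\end{equation}

\emph{Finite $M$.} The estimate in round $m$ is distributed as $\mu_j+Z\sqrt u/s_m$, and $s_m\to\infty$ uniformly. Call a trial \emph{quiet} if $|\mu_j|\le\eta\sqrt u$. A quiet trial passes round $m$ with probability at most $\exp\{-(1-\eta)^2s_m^2/2\}$. Put $\gamma=(1-\eta)^2(1+4\eta)>1+\eta$. By considering the last round, the expected number of quiet survivors is at most $J^{1+\eta-\gamma}$ if $M\ge2$, and at most $e^{-\sqrt{\ell_1}}\int_\eta^\infty(u/\eta)^{-\gamma}du$ if $M=1$. Both tend to zero.

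The expected number of other trials is at most $\lambda/\eta^2$. A trial survives with probability $o(1)$ if $|\mu_j|\le(1-\eta)\sqrt u$, and with probability $1-o(1)$ if $|\mu_j|\ge(1+\eta)\sqrt u$. Integrating over the marks gives
\[
\{1-o(1)\}\sum_j\min\left\{\frac{\pi_j\mu_j^2}{(1+\eta)^2},J^\eta\right\}-\eta\le\E N\le\{(1-\eta)^{-2}+o(1)\}\lambda+o(1),
\]
which implies the stated bounds.

By \eqref{eq:jensen}, the mean cost of the first round is
\[
\sum_j\pi_j\int_\eta^{u_j}s_1^2\,\frac{du}u\le\{(1+4\eta)(1+\eta)^2+o(1)\}C_M,
\]
and $(1+4\eta)(1+\eta)^2<1+8\eta$. A quiet trial enters round $m\ge2$ with probability at most $e^{-\ell_{M+2-m}}=1/\ell_{M+1-m}=O(s_m^{-2})$. Quiet trials thus cost $O(\ell_1)$ in expectation in the later rounds. Any single trial costs $O(\ell_1)$, so the other trials cost $O(\lambda\ell_1)$ in expectation. Since $\ell_1=o(C_M)$, the claim follows.

\emph{Unrestricted rounds.} Let $\varphi_v$ be the $N(0,v)$ density and $x=B(t)/\sqrt t$. Then $G_t=1-\varphi_v(x)/\varphi(x)$ is bounded and at most one. Under drift $\mu$,
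\[
\E G_t=1-\int\varphi_v(x)e^{\mu\sqrt t\,x-\mu^2t/2}dx=1-e^{-\theta\mu^2/2}.
\]
This mean does not depend on $t$. Since $B(t)$ is complete and sufficient, $\E\{G_s\mid B(t)\}=G_t$ for $\theta<s<t$. Jensen's inequality then shows that \eqref{eq:keep} lies in $[0,1]$. By induction and independence of increments, the probability of surviving through time $t_k$, given $B(t_k)$, is $G_{t_k}^+$.

The negative part $G_t^-$ is a nonincreasing function of $|x|$, so its mean is largest at $\mu=0$. Using $\E|Z^2-1|=2\kappa$, we obtain
\[
\E G_t^-\le\tfrac12\|\varphi_v-\varphi\|_1\le\tfrac12\int_v^1\frac{\E|Z^2-1|}{2y}\,dy=\frac\kappa2\log\frac1v\le\frac{\kappa\theta}{2(t-\theta)} .
\]
Consequently
\[
(1-\eta)\min(\theta\mu^2/2,\eta)\le\E G_t^+\le\frac\theta2\left(\mu^2+\frac{\kappa}{t-\theta}\right).
\]
Multiply by $2J^\eta=2\pi_j/\theta$, take $t=t_{K_j}$, and sum over $j$. This gives $(1-\eta)\min(\lambda,2\eta J^\eta)\le\E N\le\lambda+\kappa\eta$.

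We have $t_0=2\theta$, $t_{k+1}-t_k=\eta(t_k-\theta)$, and $t_{K_j}\le2+1/\eta$. The mean cost is therefore at most $\sum_j\pi_j(4+t_{K_j}\mu_j^2+\kappa\eta K_j)$. Since $\eta K_j\le\eta+(1+\eta)\log(u_j/\eta)$, inequality \eqref{eq:jensen} bounds this by $(1+\eta)^2C_\infty+O(1+\lambda)$. Each trial costs $O(1)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:upper}}

Choose units in which $n=(1+8\eta)C_M$, so that $\sum_j\pi_j\mu_j^2=\Lambda/(1+8\eta)$. Run the audit. If a round would exceed the budget, stop and report $N=\infty$. This can only increase $N$.

The function $F_k(\lambda)=P\{\Poi(\lambda)\le k\}$ is $1$-Lipschitz and decreases to zero. Fix $\bar\lambda>4$. If $\Lambda>\bar\lambda$, Lemma~\ref{lem:upper} shows that both $P(N\le k)$ and $F_k(\Lambda)$ are at most $F_k(\bar\lambda/4-1)$ for large $J$. If $\Lambda\le\bar\lambda$, they differ by at most $11\eta\bar\lambda+\eta+o(1)$. Take $\bar\lambda=\eta^{-1/2}$ and let $\eta\to0$ sufficiently slowly. \hfill$\square$

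\subsection*{Proof of Lemma \ref{lem:pot}}

Write $x=b/\sqrt t$, with $x=0$ when $t=0$, and now let $v=\mu\sqrt t$. By symmetry,
\[
\xi=\int\{\cosh(vx)e^{-v^2/2}-1\}\,d\nu .
\]
The integrand is at least $-\min(1,v^2)$ and at most $e^{x^2/2}$. For $|v|\le1$ it is at most $v^2\cosh x\le v^2e^{x^2/2}$. Since $\int\min(1,v^2)d\nu\le\min(a,t)$, we have
\begin{gather}
-\min(a,t)\le\xi\le e^{x^2/2}\min(a,t),\label{eq:p1}\\
\xi\le t\cosh x+X,\qquad X=\int_{|v|>1}L_\mu\,d\nu.\label{eq:p2}
\end{gather}
In particular, $h(\xi)\le\ell_1at=o(t/C_M)$ whenever $\xi<0$. All $o(\cdot)$ terms below are uniform in the state.

\emph{One round.} Take $U_1=h(\xi)$. We must show that $\E h(\xi)\le rt/C_1$ when $x$ is standard normal. If $t>J^{-\eta/2}$, then $\E|\xi|\le2a=o(t/C_1)$.

If $0<t\le J^{-\eta/2}$, put $y=\log(1/t)\ge\eta\ell_1/2$ and $z^2=2(1-\eta)y$. By \eqref{eq:p1},
\[
\E\{h(\xi);|x|\le z\}\le\ell_1t^2ze^{z^2/2}=\ell_1tze^{-\eta y}=o(t/C_1).
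\]
For $|x|>z$ we use \eqref{eq:p2}. The Cauchy--Schwarz inequality gives $\E(t\cosh x;|x|>z)=O(te^{-z^2/4})=o(t/C_1)$. Put $u_*=(1-\eta)^2z^2/t$. By a change of measure and the bound $\nu(|v|>1)\le t$,
\[
\E(X;|x|>z)=\int_{|v|>1}P(|Z+v|>z)\,d\nu\le\nu(\mu^2>u_*)+te^{-\eta^2z^2/2}.
\]
The last term is $o(t/C_1)$, and
\[
\nu(\mu^2>u_*)\le\frac{2(1+\log u_*)}{Hu_*}=\frac{\{1+o(1)\}\,t}{(1-\eta)^3(1-2\eta)C_1}.
\]
This proves the case $M=1$.

\emph{A bound on $h$ for $2\le M\le\infty$.} Let $\rho(x)=1/\{\varphi(x)|x|^3\}$. As $|x|\to\infty$, uniformly over $1/|x|\le c\le|x|/2$,
\begin{equation}\label{eq:laplace}
\int_{|v|>c}e^{vx-v^2/2}|v|^{-3}dv=\{1+o(1)\}\rho(x).
\end{equation}
To see this, write the integral as $\varphi(x)^{-1}\int_{|v|>c}\varphi(v-x)|v|^{-3}dv$. In the latter integral, the range $|v-x|<|x|/2$ contributes $\{1+o(1)\}|x|^{-3}$ by dominated convergence. The rest contributes at most $|x|^3e^{-x^2/8}$.

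Define $R_z(b,t)=t\rho(x)\mathbf 1_{|x|>z}$ and $z_*^2=\eta\ell_1/2$. For $|x|\le z_*$, inequality \eqref{eq:p1} gives $h(\xi)\le\ell_1J^{-\eta/2}t$. For $|x|>z_*$, note that $d\nu\le H^{-1}|\mu|^{-3}d\mu=(t/H)|v|^{-3}dv$ and $H\cosh x=o\{\rho(x)\}$. Hence \eqref{eq:p2} and \eqref{eq:laplace} give, in all cases,
\begin{equation}\label{eq:terminal}
h(\xi)\le\{1+o(1)\}R_{z_*}/H+o(t/C_M).
\end{equation}

\emph{Finite $M\ge2$.} We claim that, as $z,z'\to\infty$,
\begin{equation}\label{eq:step}
\E[R_{z'}\{B(t'),t'\}\mid B(t)=b]\le\{1+o(1)\}R_z(b,t)+5t'e^{z^2/2}/z'^2 .
\end{equation}
We may assume $t'>0$. Let $I=\{\mu:|\mu|\sqrt{t'}>z'/2\}$, so that $\int_I|\mu|^{-3}d\mu=4t'/z'^2$. By \eqref{eq:laplace} with $c=z'/2$, for every $b'$,
\[
R_{z'}(b',t')\le\{1+o(1)\}\int_IL_\mu(b',t')|\mu|^{-3}d\mu .
\]
Each $L_\mu$ is a martingale, so the integral has conditional mean $\int_IL_\mu(b,t)|\mu|^{-3}d\mu$. If $|x|\le z$, use $L_\mu(b,t)\le e^{z^2/2}$. If $|x|>z$, use $L_\mu(b,t)\le e$ where $|\mu|\sqrt t\le1/|x|$, and use \eqref{eq:laplace} with $c=1/|x|$ elsewhere. This proves \eqref{eq:step}.

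Set $z_M=z_*$, and $z_m^2=2(1-\eta)\ell_{M+1-m}$ for $1\le m<M$. Then
\[
e^{z_m^2/2}/z_{m+1}^2=O(\ell_{M-m}^{-\eta})=O(e^{-\eta\ell_M})=o(H/C_M).
\]
For a sequence $\zeta\to0$, define
\[
U_m=(1+\zeta)^{M-m+1}R_{z_m}/H+(M-m+1)\zeta t/C_M,\qquad 1\le m\le M .
\]
Let $\zeta$ decrease slowly enough to dominate the preceding error terms. Since $z_m\le z_*$, inequality \eqref{eq:terminal} gives $U_m\ge h(\xi)$. For $1\le m<M$, inequality \eqref{eq:step} bounds the conditional mean of $U_{m+1}$ by $U_m+M\zeta(t'-t)/C_M$. For the first round,
\[
\E R_{z_1}\{B(t'),t'\}=t'\int_{|x|>z_1}|x|^{-3}dx=t'/z_1^2 .
\]
Since $Hz_1^2=(1-\eta)(1-2\eta)C_M$, we get $\E U_1\le rt'/C_M$ for large $J$.

\emph{Unrestricted rounds.} We use a function that vanishes inside the square-root boundary $|b|=\sqrt t$; such boundaries were studied by \citet{breiman}. Let $w(x)=0$ for $|x|\le1$, and otherwise let
\[
w(x)=\frac2\kappa(x^2-1)\int_1^{|x|}\frac{\varphi(1)-y\varphi(y)}{\varphi(y)(y^2-1)^2}\,dy .
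\]
The numerator is nonnegative and has a double zero at $y=1$. Thus $w$ is nonnegative, continuously differentiable and piecewise smooth. L'H\^opital's rule gives $w(x)/\rho(x)\to1$ as $|x|\to\infty$. In particular, $\E w(Z)<\infty$.

The drift of $t\,w\{B(t)/\sqrt t\}$ is $\mathcal Aw=w-xw'/2+w''/2$. The function $g(x)=x^2-1$ satisfies $\mathcal Ag=0$, so for $x>1$,
\[
\mathcal Aw=\frac{\{\varphi g^2(w/g)'\}'}{2\varphi g}=\frac{\{\varphi(1)-x\varphi(x)\}'}{\kappa\varphi g}=\frac1\kappa .
\]
By symmetry, $\mathcal Aw\le1/\kappa$ almost everywhere. It\^o's formula, localization and Fatou's lemma give
\[
\E[t'w\{B(t')/\sqrt{t'}\}\mid B(t)=b]\le t\,w(x)+(t'-t)/\kappa
\]
for $t>0$. The case $t=0$ follows by averaging and letting $t\downarrow0$, since $t\,\E w(Z)\to0$. For every $m$, take $U_m=(1+\zeta)t\,w(x)/H+\zeta t/C_\infty$, with $\zeta\to0$ slowly. It dominates $h(\xi)$ by \eqref{eq:terminal}. The required inequality holds because $\kappa H=(1-2\eta)C_\infty$. \hfill$\square$

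\subsection*{Proof of Lemma \ref{lem:prod}}

Let $T_{j,m}$ be the cumulative sample size of campaign $j$ after round $m$. Let $V_{j,m}=1+\beta\xi+sU_m$, evaluated at the state of that campaign after round $m$. We have $U_m\ge h(\xi)$ and $\xi\ge-a$. Also $\xi-h(\xi)\le\delta$ for $\xi\ge0$. Hence $V_{j,m}$ and the factors in the lemma are all at least $c=1-s\delta-|\beta|a$, and $c\to1$.

Condition on the past and on the sample sizes chosen for round $m+1$. Since $\xi$ is a martingale under $P_0$, Lemma~\ref{lem:pot} bounds the conditional mean of $V_{j,m+1}$ by
\[
V_{j,m}+\frac{sr(T_{j,m+1}-T_{j,m})}{C_M}\le V_{j,m}\exp\left\{\frac{sr(T_{j,m+1}-T_{j,m})}{c\,C_M}\right\}.
\]
The new observations are conditionally independent across campaigns. Therefore
\[
\prod_jV_{j,m}\exp\{-srT_{j,m}/(c\,C_M)\}
\]
is a supermartingale starting at one. Since $\sum_jT_j\le C_M$, the expectation in the lemma is at most $e^{sr/c}$. \hfill$\square$

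\subsection*{Proof of Theorem \ref{thm:lower}}

First fix $\eta$. Under the prior of Section~3.2, $\Lambda$ has mean $\lambda$ and variance at most $\lambda J^{1-\eta}\max_j\pi_j$, which tends to zero by (A). This gives (i).

Take any sequence of designs. The estimates below are uniform over bounded $\lambda$. Put
\[
g_j=\xi_j\mathbf 1_{\xi_j\le\delta},\qquad A=-\sum_jg_j,\qquad S=\sum_jg_j^2 .
\]
Since $a\le\delta$ for large $J$, we have $|g_j|\le\delta$. For fixed $s>0$ and large $J$,
\begin{align*}
(1+\lambda\xi_j)e^{-sg_j}&\le1+(\lambda-s)\xi_j+s\,h(\xi_j),\\
(1+\lambda\xi_j)\{1+g_j^2/(2\delta)\}&\le1+\lambda\xi_j+h(\xi_j).
\end{align*}
Indeed, if $\xi_j>\delta$, then $g_j=0$ and $h(\xi_j)=\xi_j$. Otherwise $h(\xi_j)=\xi_j^2/\delta$, which dominates the $O(\xi_j^2)$ Taylor remainder in the first line, and $1+\lambda\xi_j\le2$ gives the second.

By \eqref{eq:lik} and Lemma~\ref{lem:prod}, $\E_\lambda e^{sA}\le e^{sr}+o(1)$ and $\E_\lambda S=O(\delta)$. Put $r'=r+\eta$. Since $s$ can be arbitrarily large, Markov's inequality shows that
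\[
\mathcal E=\{A\le r',\ S\le\sqrt\delta\}
\]
has $P_\lambda$-probability tending to one. Define
\[
\widetilde L_\lambda=\mathbf 1_{\mathcal E}\,e^{-\lambda A}\prod_{j:\,\xi_j>\delta}(1+\lambda\xi_j).
\]
For $|y|\le1/2$ we have $0\le y-\log(1+y)\le y^2$. On $\mathcal E$, the ratio of $\widetilde L_\lambda$ to $dP_\lambda/dP_0$ thus lies between $1$ and $\exp(\lambda^2\sqrt\delta)$. It follows that
\begin{equation}\label{eq:l1}
\E_0\big|\widetilde L_\lambda-dP_\lambda/dP_0\big|\to0 .
\end{equation}

Because $r'-A\ge0$ on $\mathcal E$, the function $e^{r'\lambda}\widetilde L_\lambda$ is a power series in $\lambda$ with nonnegative coefficients. So there are functions $f_k\ge0$ of the data, not depending on $\lambda$, with
\[
\widetilde L_\lambda=\sum_{k\ge0}e^{-r'\lambda}\frac{(r'\lambda)^k}{k!}f_k .
\]
Let $c_k=\E_0f_k$. By \eqref{eq:l1}, $\sum_kc_ky^k/k!\to e^y$ for every $y\ge0$. The coefficients are nonnegative, so these series are eventually uniformly bounded on each complex disc. Vitali's theorem gives $c_k\to1$ for every $k$. Scheff\'e's lemma then gives $\sum_k|c_k-1|y^k/k!\to0$, and this is uniform over bounded $y$ by monotonicity.

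Let $Q_k$ have density $f_k/c_k$ with respect to $P_0$, or let $Q_k=P_0$ if $c_k=0$. Together with \eqref{eq:l1}, this proves (ii) with $\Poi(r'\lambda)$ weights. The sequence of designs was arbitrary, so the approximation is uniform over designs. Finally, $\Poi(r'\lambda)$ and $\Poi(\lambda)$ differ by at most $(r'-1)\lambda$ in total variation, and $r'\to1$ as $\eta\to0$. Letting $\eta\to0$ sufficiently slowly defines the priors $\Pi_\lambda$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:dec}}

(i) The most powerful Poisson test is a randomized threshold test, and its power increases with the mean. Apply it to $N$ at a level $\alpha'<\alpha$. By Theorem~\ref{thm:upper}, it has level $\alpha$ for large $J$ and attains the corresponding Poisson type II error in the limit.

Conversely, fix a small $\zeta>0$. The priors $\Pi_{(1-\zeta)q\lambda}$ and $\Pi_{(1+\zeta)\lambda}$ put mass tending to one on the two hypotheses. Given a Poisson observation $k$, simulate data from $Q_k$ and apply any proposed test. By Theorem~\ref{thm:lower}, the resulting Poisson test has errors no larger than the worst-case errors of the proposed test, up to $o(1)$. The optimal Poisson error is continuous in the two means and in $\alpha\in(0,1)$. Let $\alpha'\uparrow\alpha$ and $\zeta\downarrow0$.

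(ii) Over bounded $\Lambda$, Theorem~\ref{thm:upper} gives convergence in total variation, which proves the upper bound. The same simulation proves the lower bound for Poisson means in $[0,\lambda-\zeta]$. Since the penalty is uniformly continuous and Poisson laws are Lipschitz in total variation, we may let $\zeta\downarrow0$.

(iii) Take $\widehat\btau$ to be the parameter value in question. Let $E$ be the event that $\mathcal C$ contains $\widehat\btau$ and has squared diameter below $\varepsilon$. Coverage implies that $E$ has probability at most $\alpha$ whenever $\Loss\ge\varepsilon$. For $\lambda'>\lambda$, Theorem~\ref{thm:lower} at $0$ and at $\lambda'$ gives
\[
\alpha+o(1)\ge P_{\lambda'}(E)\ge e^{-\lambda'}P_0(E)-o(1).
\]
Add $P_0(\widehat\btau\notin\mathcal C)\le\alpha$ to the resulting bound on $P_0(E)$, and let $\lambda'\downarrow\lambda$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:model}}

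We use the following theorem of \citet{bss}. For $c>1$ and a subspace of $\mathbb{R}^J$ of dimension $k$, there are weights $\widetilde\pi_j\ge0$, at most $\lceil ck\rceil$ of them nonzero, such that on that subspace
\[
\sum_j\pi_j\mu_j^2\le\sum_j\widetilde\pi_j\mu_j^2\le\left(\frac{\sqrt c+1}{\sqrt c-1}\right)^2\sum_j\pi_j\mu_j^2 .
\]
Apply it with $c=\log p$ to the span of the possible drift vectors and the all-ones vector. Then $\sum_j\widetilde\pi_j\to1$. After normalizing, the new weights preserve the loss up to a factor $1+o(1)$ and involve at most $J'=\lceil(p+1)\log p\rceil$ campaigns. By splitting a campaign into copies, we may assume there are exactly $J'$. Since $C_M(J')/C_M(p)\to1$, Theorem~\ref{thm:upper} gives the first claim.

For the second claim, campaigns in the same group share a drift. Any design can therefore be simulated from $p$ Brownian motions with the same budget and number of rounds. The reduced problem has weights $1/p$, so Theorem~\ref{thm:lower} applies with $J=p$. \hfill$\square$

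\end{document}
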